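# A Sharp Condition Number Bound for Continuous Selections of Solutions of Lipschitzian Equations

Claude

*Autonomous unpublished manuscript*

**Abstract** A Lipschitzian covering mapping between Euclidean spaces need not have a continuous right inverse. We ask how small the ratio of its Lipschitz constant $\ell$ to its covering constant $\alpha$ must be in order to force one, and we show that the best dimension-free bound is $\sqrt2$. Below this bound there are local, semilocal, and global continuous selections of solutions, calm with any constant greater than $1/\sqrt{2\alpha^2-\ell^2}$. No assumption on the generalized Jacobian is needed. The selections depend continuously on the base point, and for such families the calmness bound is optimal when the unknowns outnumber the equations by at least two. If, in addition, there are at least three equations, then for every ratio greater than $\sqrt2$ there is a mapping with at most that ratio and with no continuous right inverse on any nonempty open set.

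**Keywords** Nonlinear equation · Covering mapping · Condition number · Inverse function theorem · Continuous selection of solutions · Paraconvex set

**Mathematics Subject Classification** 47J07 · 49J52 · 49J53 · 54C65

## 1 Introduction

Pourciau [1] showed that a locally Lipschitzian mapping is open at every point where Clarke's generalized Jacobian [2] consists of surjective operators. Arutyunov, Izmailov, and Zhukovskiy [3] proved that the same assumption yields a continuous calm selection of the right inverse, and they obtained semilocal and global versions of this fact. Such selections do not follow from the covering property alone. For example, the mapping $z\mapsto z^2/|z|$ of the complex plane is 2-Lipschitzian and 1-covering, but has no continuous right inverse near zero.

The ratio of the Lipschitz and covering constants is a nonlinear analogue of the condition number of a matrix. This suggests the following question: *how well conditioned must an equation be for covering alone to produce a continuous selection of its solutions?*

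The closest result known to us comes from metric geometry. Rong and Xu [4] constructed retractions onto the fibers of a Lipschitzian covering mapping that depend continuously on the fiber. Xu [5] deduced the homotopy lifting property for proper mappings of this kind. Their domain may be an Alexandrov space, which is more general than our setting, but the construction requires a ratio below $1.05$ (see [5, Section 1.2]).

More is known for square systems. Lipschitzian covering mappings are also called Lipschitz quotients [6], and Maleva [7] proved that a Lipschitz quotient of the plane onto itself with ratio less than $2$ is a homeomorphism. Kauranen, Luisto, and Tengvall [8] obtained local invertibility under the corresponding bound in every dimension, for mappings of bounded length distortion, whose fibers are discrete.

In Section 4 we prove that a condition number less than $\sqrt2$ suffices in all dimensions (Theorem 4.1). The selection depends continuously on the base point, and for such families our calmness estimate is optimal if the unknowns outnumber the equations by at least two (Proposition 4.1). Section 5 gives semilocal and global theorems in which our condition may be used at some points and the condition of [3] at others. They contain the three inverse function theorems of [3].

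In Section 6 we show that $\sqrt2$ cannot be increased when there are at least three equations and the unknowns outnumber them by at least two. In these dimensions the local statement already fails at condition number $\sqrt2$. Moreover, a global ratio arbitrarily close to $\sqrt2$ is compatible with the absence of continuous selections on all nonempty open sets (Theorem 6.1).

## 2 Formal Problem Setting

All norms are Euclidean, and $B^n(x,r)$ denotes a closed ball in $\mathbb R^n$. A mapping $f:\mathbb R^n\to\mathbb R^s$ is *$\alpha$-covering* if

$$B^s(f(x),\alpha r)\subset f(B^n(x,r))\tag{1}$$

for all $x$ and all $r\ge0$.

Let $f$ be Lipschitz-continuous near $\bar x$. Denote by $\operatorname{sur}f(\bar x)$ the supremum of those $\alpha\ge0$ for which there is $\delta>0$ such that (1) holds whenever $|x-\bar x|\le\delta$ and $r\le\delta$. Denote by $\operatorname{lip}f(\bar x)$ the infimum of the Lipschitz constants of $f$ on neighborhoods of $\bar x$. Then $\operatorname{sur}f(\bar x)\le\operatorname{lip}f(\bar x)$. If $\operatorname{sur}f(\bar x)>0$, the *condition number* of $f$ at $\bar x$ is $\operatorname{lip}f(\bar x)/\operatorname{sur}f(\bar x)$.

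Let $\partial f(x)$ be Clarke's generalized Jacobian. For a compact set $\mathcal A$ of linear operators from $\mathbb R^n$ to $\mathbb R^s$, put

$$\operatorname{cov}(\mathcal A):=\min\{|A^*v|:\ A\in\mathcal A,\ |v|=1\}.$$

Our starting point is [3, Theorem 4.1].

**Theorem 2.1** *Let $f$ be Lipschitz-continuous near $\bar x$, and let $0<k<\operatorname{cov}(\partial f(\bar x))$. Then on some neighborhood of $f(\bar x)$ there is a continuous mapping $x(\cdot)$ with*

$$f(x(y))=y,\qquad |x(y)-\bar x|\le\frac{|y-f(\bar x)|}{k}.\tag{2}$$

We seek a substitute for $\operatorname{cov}(\partial f(\bar x))$ that involves only $\operatorname{lip}f(\bar x)$ and $\operatorname{sur}f(\bar x)$. It will be the first of the quantities

$$\gamma_f(x):=\sqrt{\max\{0,\ 2(\operatorname{sur}f(x))^2-(\operatorname{lip}f(x))^2\}},\qquad \mu_f(x):=\max\{\gamma_f(x),\ \operatorname{cov}(\partial f(x))\}.$$

Thus $\gamma_f(x)>0$ exactly when the condition number at $x$ is less than $\sqrt2$. The functions $\operatorname{sur}f$ and $\operatorname{cov}(\partial f(\cdot))$ are lower semicontinuous, and $\operatorname{lip}f$ is upper semicontinuous. Hence $\mu_f$ is lower semicontinuous.

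We will also let the base point vary, and construct continuous mappings $G$ such that

$$f(G(x,y))=y,\qquad |G(x,y)-x|\le\frac{|y-f(x)|}{k}.\tag{3}$$

Then $x(\cdot):=G(\bar x,\cdot)$ satisfies (2).

**Example 2.1** Neither term in the definition of $\mu_f$ dominates the other. An ill-conditioned surjective linear operator has $\gamma_f=0$. On the other hand, consider the spiral mapping $f(z,x')=z|z|^{i/6}$ from $\mathbb C\times\mathbb R^{n-2}$ to $\mathbb C$, with $f(0,x')=0$. It is $7/6$-Lipschitzian and $6/7$-covering, so $\gamma_f(0)>0$. Its derivatives at $(z,0)$ and $(e^{-6\pi}z,0)$ are opposite for $z\neq0$, so $\partial f(0)$ contains the zero operator.

## 3 Preliminaries

The key observation is that the gap between the two constants controls how far $f$ is from preserving barycenters.

**Lemma 3.1** *Let $0<\alpha<\operatorname{sur}f(\bar x)$ and $\ell>\operatorname{lip}f(\bar x)$. There is $\delta>0$ such that every convex combination $m=\sum\lambda_iz_i$ of points $z_i\in B^n(\bar x,\delta)$ satisfies*

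$$\Big|f(m)-\sum\lambda_if(z_i)\Big|^2\le(\ell^2-\alpha^2)\sum\lambda_i|z_i-m|^2.\tag{4}$$

*Proof* Put

$$w:=\sum\lambda_if(z_i),\qquad e:=|f(m)-w|,\qquad V:=\sum\lambda_i|z_i-m|^2,\qquad r:=\frac{\alpha e}{\ell^2-\alpha^2}.$$

We may assume $e>0$. For small $\delta$ we have $e\le2\ell\delta$. Hence $\delta$ can be fixed so that (1) applies to $m$ and $r$, and so that $B^n(m,r)$ and all $z_i$ lie in a ball on which $f$ is $\ell$-Lipschitzian.

By (1), there is $z\in B^n(m,r)$ with

$$f(z)=f(m)+\alpha r\,\frac{f(m)-w}{e}.$$

Consequently,

$$(e+\alpha r)^2=|f(z)-w|^2\le\sum\lambda_i|f(z)-f(z_i)|^2\le\ell^2\sum\lambda_i|z-z_i|^2\le\ell^2(r^2+V),$$

where the last step uses the identity $\sum\lambda_i|z-z_i|^2=|z-m|^2+V$. By the choice of $r$,

$$(e+\alpha r)^2-\ell^2r^2=\frac{\ell^2e^2}{\ell^2-\alpha^2},$$

and (4) follows. □

The next lemma is a parametric form of the argument based on the Caristi-like condition in [3].

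**Lemma 3.2** *Let $f$ be continuous near $\bar x$, let $W$ be an open neighborhood of $(\bar x,f(\bar x))$, and let $k>0$ and $\theta\in(0,1)$. Suppose that a continuous mapping $T$ on $W_0:=\{(x,y)\in W: f(x)\ne y\}$ satisfies*

$$|f(T(x,y))-y|+k|T(x,y)-x|\le\theta|f(x)-y|.\tag{5}$$

*Then there is a continuous mapping $G$ satisfying (3) near $(\bar x,f(\bar x))$.*

*Proof* Shrinking $W$, we may assume that $(x,y)\mapsto f(x)$ is continuous on it. Put $T(x,y):=x$ if $f(x)=y$. By (5), the extended mapping is continuous on $W$.

Define $x_0:=x$, $x_{j+1}:=T(x_j,y)$, and $R_j:=|f(x_j)-y|$. As long as the iterates are defined, (5) gives

$$R_j+k|x_j-x|\le R_0,\qquad R_j\le\theta^jR_0,\qquad k|x_{j+1}-x_j|\le\theta^{j+1}R_0.$$

For $(x,y)$ in a small neighborhood of $(\bar x,f(\bar x))$, the first inequality keeps all pairs $(x_j,y)$ in $W$. On this neighborhood the continuous mappings $x_j$ converge uniformly, and their limit satisfies (3). □

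## 4 Local Inverse Function Theorem

**Theorem 4.1** *Let $f:\mathbb R^n\to\mathbb R^s$ be Lipschitz-continuous near $\bar x$, and let $0<k<\mu_f(\bar x)$. Then there is a continuous mapping $G$ satisfying (3) on a neighborhood of $(\bar x,f(\bar x))$.*

*In particular, if $\operatorname{lip}f(\bar x)<\sqrt2\,\operatorname{sur}f(\bar x)$, then a continuous selection satisfying (2) exists near $f(\bar x)$ whenever*

$$0<k<\sqrt{2(\operatorname{sur}f(\bar x))^2-(\operatorname{lip}f(\bar x))^2}.$$

We will average approximate solutions by a partition of unity and then iterate. This scheme is Michael's [9], who used it for paraconvex sets. The new ingredient is (4), which supplies both the paraconvexity of the solution sets and the optimal constant.

*Proof* By Lemma 3.2, it suffices to construct $T$ satisfying (5). Write $R:=|f(x)-y|$.

**1.** Suppose that $k<\gamma_f(\bar x)$. Choose $0<\alpha<\operatorname{sur}f(\bar x)$ and $\ell>\operatorname{lip}f(\bar x)$ with $k^2<2\alpha^2-\ell^2$. Then choose $\tau>0$ such that

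$$\theta:=\tau+\frac{\sqrt{\ell^2-\alpha^2+k^2}}{\alpha}<1.$$

Let $\delta$ be given by Lemma 3.1. Since $\alpha<\operatorname{sur}f(\bar x)$, we can take $W$ so small that for each $(x,y)\in W_0$ there is $z\in B^n(\bar x,\delta)$ with $f(z)=y$ and $\alpha|z-x|<R$. Thus $W_0$ is covered by the open sets

$$O_z:=\{(x,y)\in W_0:\ \alpha|z-x|<R,\ \ |f(z)-y|<\tau R\},\qquad z\in B^n(\bar x,\delta).$$

Take a locally finite continuous partition of unity $\{\lambda_i\}$ on $W_0$, with $\lambda_i$ supported in $O_{z_i}$, and set

$$T(x,y):=\sum\lambda_i(x,y)z_i.$$

This mapping is continuous. Fix $(x,y)\in W_0$, and put $m:=T(x,y)$ and $V:=\sum\lambda_i|z_i-m|^2$. Then

$$V+|m-x|^2=\sum\lambda_i|z_i-x|^2\le R^2/\alpha^2.$$

By (4) and the Cauchy–Schwarz inequality,

$$\begin{aligned}|f(m)-y|+k|m-x|&\le\tau R+\sqrt{\ell^2-\alpha^2}\,\sqrt V+k|m-x|\\&\le\tau R+\sqrt{\ell^2-\alpha^2+k^2}\,\sqrt{V+|m-x|^2}\\&\le\theta R.\end{aligned}$$

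This is (5).

**2.** Suppose that $k<\operatorname{cov}(\partial f(\bar x))$. Here we use the step from [3]. Let $\mathcal A$ be a compact convex neighborhood of $\partial f(\bar x)$ with $c:=\operatorname{cov}(\mathcal A)>k$. It contains $\partial f(x)$ for all $x$ near $\bar x$ [2, Proposition 2.6.2]. By [3, Lemma 3.1], there is a continuous mapping $\xi$ from the unit sphere of $\mathbb R^s$ to that of $\mathbb R^n$ such that $\langle A\xi(v),v\rangle\ge c$ for all $A\in\mathcal A$ and all unit vectors $v$.

Put $a:=\max_{A\in\mathcal A}\|A\|$, and fix $t>0$ so small that

$$\theta:=1-(c-k)t+a^2t^2/2\in(0,1).$$

Set $v:=(y-f(x))/R$ and $T(x,y):=x+tR\xi(v)$. If $W$ is small, the mean-value theorem [2, Proposition 2.6.5] provides $A\in\mathcal A$ with

$$|f(T(x,y))-y|=R|tA\xi(v)-v|\le R\sqrt{1-2ct+a^2t^2}\le R(1-ct+a^2t^2/2).$$

Adding $k|T(x,y)-x|=ktR$ gives (5). □

We now show that the bound on $k$ in terms of the two constants is exact for (3).

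**Proposition 4.1** *Let $n\ge s+2$ and $0<\alpha\le\ell<\sqrt2\,\alpha$. There is an $\ell$-Lipschitzian $\alpha$-covering mapping $f:\mathbb R^n\to\mathbb R^s$ with $f(0)=0$ such that a continuous $G$ satisfying (3) near $(0,0)$ can exist only if $k\le\sqrt{2\alpha^2-\ell^2}$.*

*Proof* Put $b:=\sqrt{\ell^2-\alpha^2}$ and $w:=\sqrt{2\alpha^2-\ell^2}$, and let

$$f(x):=\big(b(|x_1|-|x_2|)+wx_3,\ \alpha x_4,\ \dots,\ \alpha x_{s+2}\big).$$

Since $2b^2+w^2=\ell^2$, this mapping is $\ell$-Lipschitzian. Starting from any point, its first component increases at rate $\alpha$ along one of the unit directions $(\pm b,0,w)/\alpha$, and decreases at rate $\alpha$ along one of $(0,\pm b,-w)/\alpha$. Hence $f$ is $\alpha$-covering.

Suppose that $G$ exists. Take a small $c>0$ and a small $\tau\in(0,kc)$, and put

$$y:=(\tau,0,\dots,0),\qquad x^t:=(t,0,-b|t|/w,0,\dots,0),\quad |t|\le c.$$

Then $f(x^t)=0$, so $|G(x^t,y)-x^t|\le\tau/k<c$. Therefore $G_1(x^t,y)$ has opposite signs at $t=\pm c$, and it vanishes for some $t$. For this $t$, the equation $f(G(x^t,y))=y$ forces $G_3(x^t,y)\ge\tau/w$. As $x^t_3\le0$, we obtain $\tau/w\le\tau/k$. □

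## 5 Semilocal and Global Inverse Function Theorems

Because the base point in (3) is variable, local selections can be composed without any loss in $k$.

**Theorem 5.1** *Let $f:\mathbb R^n\to\mathbb R^s$ be locally Lipschitzian, and let $\mu_f>k>0$ on an open set $O\subset\mathbb R^n$. Then there is a continuous mapping $G$ satisfying (3) on*

$$\Omega:=\{(x,y):\ B^n(x,|y-f(x)|/k)\subset O\}.$$

*Proof* **1.** By Theorem 4.1, there are a countable locally finite open cover $\{O_i\}$ of $O$, numbers $\delta_i>0$, and continuous mappings $H_i$ on $O_i\times B^s(0,\delta_i)$ such that

$$f(H_i(x,v))=f(x)+v,\qquad |H_i(x,v)-x|\le|v|/k.\tag{6}$$

Let $\{\lambda_i\}$ be a partition of unity on $O$ with $\operatorname{supp}\lambda_i\subset O_i$. Given $(x,v)$, put $u_0:=x$ and

$$u_i:=\begin{cases}H_i(u_{i-1},\lambda_i(x)v)&\text{if }\lambda_i(x)>0,\\ u_{i-1}&\text{otherwise.}\end{cases}$$

Near a point $(x_0,0)$ with $x_0\in O$, only the finitely many indices with $x_0\in\operatorname{supp}\lambda_i$ matter. For these indices $u_{i-1}$ is close to $x_0\in O_i$, and the first formula is valid even if $\lambda_i(x)=0$. Hence the eventual value $H(x,v)$ of $u_i$ is defined and continuous on an open neighborhood of $O\times\{0\}$. Since $\sum\lambda_i=1$, the mapping $H$ also satisfies (6). Choose a continuous positive function $\delta$ on $O$ such that this neighborhood contains all $(x,v)$ with $|v|\le\delta(x)$.

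**2.** For $(x,y)\in\Omega$ and $R:=|y-f(x)|$, define

$$T(x,y):=H\Big(x,\ \frac{\delta(x)}{\max\{\delta(x),R\}}\,(y-f(x))\Big).$$

This mapping is continuous, and

$$|f(T(x,y))-y|=\max\{0,R-\delta(x)\},\qquad |f(T(x,y))-y|+k|T(x,y)-x|\le R.$$

Thus $(T(x,y),y)\in\Omega$, and the iterates $x_0:=x$, $x_{j+1}:=T(x_j,y)$ stay in $B^n(x,R/k)$.

When $(x,y)$ ranges over a small neighborhood of a point of $\Omega$, these balls lie in a compact subset of $O$, on which $\delta$ is bounded away from zero. On such a neighborhood the iterates reach a solution, and become stationary, after a uniformly bounded number of steps. Their eventual value is the required $G(x,y)$. □

**Corollary 5.1** *Let $f:\mathbb R^n\to\mathbb R^s$ be locally Lipschitzian, and let $k>0$.*

*(a) If $\mu_f>k$ on $B^n(\bar x,d)$, then there is a continuous selection satisfying (2) on $B^s(f(\bar x),kd)$.*

*(b) If $\mu_f>k$ on $\mathbb R^n$, then there is a continuous $G$ satisfying (3) on $\mathbb R^n\times\mathbb R^s$. If also $n=s$, then $f$ is a homeomorphism.*

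*The assumption of (b) holds if $f$ is $\ell$-Lipschitzian and $\alpha$-covering, with $\ell<\sqrt2\,\alpha$ and $k<\sqrt{2\alpha^2-\ell^2}$.*

*Proof* Apply Theorem 5.1 to the open set $O:=\{\mu_f>k\}$.

If $n=s$ in (b), the range of the continuous injection $x(\cdot):=G(0,\cdot)$ is open by invariance of domain. It is also closed, since it equals $\{u:x(f(u))=u\}$. Hence it is $\mathbb R^n$, and $x(\cdot)=f^{-1}$. □

## 6 Sharpness of the Bound on the Condition Number

At $\ell=\sqrt2\,\alpha$, the mapping in the proof of Proposition 4.1 still has a continuous right inverse. Excluding all selections requires a different construction.

**Theorem 6.1** *Let $s\ge3$, $n\ge s+2$, and $\varepsilon\in(0,1)$. There is a $(\sqrt2+\varepsilon)$-Lipschitzian and $(1-\varepsilon)$-covering mapping $f:\mathbb R^n\to\mathbb R^s$ with*

$$\operatorname{lip}f(0)=\sqrt2,\qquad\operatorname{sur}f(0)=1,$$

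*which has no continuous right inverse on any nonempty open subset of $\mathbb R^s$.*

For $(n,s)=(5,3)$ the mapping will have the form $f(x,p)=(g(x,p),p)$, with $x\in\mathbb R^3$ and $p\in\mathbb R^2$. We insert into $g(\cdot,p)$ small saddles that move slowly with $p$. A continuous selection cannot cross such a saddle in a stable way, while the first lemma forces it to cross one of them.

That lemma is in the spirit of the results on stable intersections of discs with planes in [10]. We give a direct proof, based on the following classical fact [11, Chapter V, Theorem 14.3]: *if a closed subset of the plane separates two points, then so does one of its connected components.* The same is then true in an open disc. A disc is called *rational* if its center and radius are rational.

**Lemma 6.1** *Let $D\subset\mathbb R^2$ be an open disc, let $u:D\to\mathbb R^2$ be continuous, and let $\eta>0$. There are $\nu>0$ and an $\eta$-Lipschitzian affine mapping $q:\mathbb R^2\to\mathbb R^2$ with rational coefficients such that every continuous $v:D\to\mathbb R^2$ with $\sup_D|v-u|\le\nu$ coincides with $q$ at some point of $D$.*

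*Proof* Fix a rational $\tau\in(0,\eta/2]$, and let $\Lambda$ consist of the three linear functions $0$, $\tau p_1$, $\tau p_2$. Choose $L_1\in\Lambda$ such that $u_1-L_1$ is not constant.

For every $c$ strictly between the infimum and the supremum of $u_1-L_1$, the corresponding level set separates $D$. It therefore has a component $K_c$ with more than one point. For some $L_2\in\Lambda$, the function $u_2-L_2$ is not constant on $K_c$. Hence there are a rational number $c_2$ and rational discs $D_-,D_+\subset D$, both meeting $K_c$, such that

$$\sup_{D_-}(u_2-L_2)<c_2<\inf_{D_+}(u_2-L_2).$$

There are only countably many collections $(L_2,c_2,D_-,D_+)$, so one of them serves two levels $c<c'$. Take a rational $c_1\in(c,c')$, and set $q:=(L_1+c_1,\ L_2+c_2)$.

If $\nu$ is small, every $v$ as in the statement satisfies

$$v_1<q_1\text{ on }K_c,\qquad v_1>q_1\text{ on }K_{c'},\qquad v_2<q_2\text{ on }D_-,\qquad v_2>q_2\text{ on }D_+.$$

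Some component $K$ of $\{v_1=q_1\}$ separates a point of $K_c$ from a point of $K_{c'}$. It meets each of the two connected sets $K_c\cup D_\pm\cup K_{c'}$, and hence it meets both $D_-$ and $D_+$. Since $K$ is connected, $v_2-q_2$ vanishes somewhere on $K$. □

The second lemma provides the saddle.

**Lemma 6.2** *For any $a>0$ and $\eta>0$ there is a continuous function $\varphi:\mathbb R^3\to\mathbb R$ with the following properties.*

*(a) $\varphi(x)=ax_3$ for $|x|\ge1$.*

*(b) On $\{\varphi\ne0\}$ the function $\varphi$ is $C^1$, and its gradient belongs to*

$$\Sigma(\eta):=\{w\in\mathbb R^3:\ \min\{1,a\}-\eta\le|w|\le\max\{\sqrt2,a\}+\eta\}.$$

*(c) $\varphi$ takes values of both signs in every neighborhood of each of its zeros.*

*(d) The sets $\{x_1=0,\ \varphi>0\}$ and $\{x_2=0,\ \varphi<0\}$ have disjoint closures.*

*Proof* We may assume $\eta<\min\{1,a\}$. Write $t_+:=\max\{t,0\}$.

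**1.** We first join a saddle to a linear function. For $\omega\in[0,\pi/2]$, consider the convex function

$$N_\omega(u,v):=\max_{|\beta|\le\omega}(u\sin\beta+v\cos\beta).$$

In particular, $N_0(u,v)=v$ and $N_{\pi/2}(u,v)=\sqrt{u^2+v_+^2}$. The subdifferential $\partial N_\omega(u,v)$ is the convex hull of the maximizing vectors $(\sin\beta,\cos\beta)$. Thus each of its elements $(\xi,\zeta)$ has the following properties:

- $\xi^2+\zeta^2\le1$ and $\zeta\ge\cos\omega$;
- if $u\ne0$ or $v>0$, the maximizer is unique, so $\xi^2+\zeta^2=1$;
- if $v\le0$ and $(u,v)\ne0$, the maximizers belong to $\{\pm\omega\}$, so $\zeta=\cos\omega$.

Let $\lambda=(d,\omega,b)$ run along the polygonal path

$$(1,\pi/2,1)\to(0,\pi/2,1)\to(0,0,1)\to(0,0,a),$$

and put

$$h_\lambda(x):=b\big(N_\omega(x_1,x_3-d)-N_\omega(x_2,-x_3-d)-x_3\cos\omega\big).$$

Let $S(x,\lambda)$ be the set of all vectors $b(\xi_1,-\xi_2,\zeta_1+\zeta_2-\cos\omega)$ with

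$$(\xi_1,\zeta_1)\in\partial N_\omega(x_1,x_3-d),\qquad(\xi_2,\zeta_2)\in\partial N_\omega(x_2,-x_3-d).$$

These sets are compact and convex, and they depend upper semicontinuously on $(x,\lambda)$. We claim that

$$S(x,\lambda)\subset\Sigma(0)\quad\text{for all }x\notin Z:=\{x_1=x_2=0,\ |x_3|\le1\}.\tag{7}$$

On the last leg of the path, $S(x,\lambda)=\{(0,0,b)\}$, and the claim is clear. On the other two legs $b=1$. Since $x\ne0$, at least one of the two arguments of $N_\omega$ is nonzero and has a nonpositive second coordinate. By symmetry, suppose this is $(x_2,-x_3-d)$. Then $\zeta_2=\cos\omega$, and our vector is $(\xi_1,-\xi_2,\zeta_1)$, whose norm is at most $\sqrt2$.

If $x_2\ne0$, then $\xi_2^2+\zeta_1^2\ge\sin^2\omega+\cos^2\omega=1$. If $x_2=0$, then $x\notin Z$ and $x_3\ge-d$ imply that $x_1\ne0$ or $x_3>d$, so $\xi_1^2+\zeta_1^2=1$. This proves (7).

**2.** We now let $\lambda$ vary slowly with $\log|x|$, as in the familiar spiral of Example 2.1. Since $\int^\infty dr/r=\infty$, the path has a smooth parametrization $\lambda(r)$, $r\ge0$, such that

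$$2|d'(r)|+3r|\omega'(r)|+r|b'(r)|\le\eta/2,$$

where $\lambda(r)$ is the initial point for $r\le2$ and the final point for $r\ge R$, with $R$ large. Put $\psi(x):=h_{\lambda(|x|)}(x)$.

On the three legs, $h_\lambda(x)$ is Lipschitzian in the varying parameter, with constants $2$, $3|x|$, and $|x|$, respectively. So $\psi$ is locally Lipschitzian. At a point $x$ where $\psi$ is differentiable, its derivative in any unit direction differs by at most $\eta/2$ from that of $h_\lambda$, with $\lambda=\lambda(|x|)$ frozen. The latter derivative does not exceed the support function of $S(x,\lambda)$. By convexity and upper semicontinuity,

$$\partial\psi(x)\subset S(x,\lambda(|x|))+B^3(0,\eta/2)\quad\text{for all }x.$$

In particular, $\partial\psi(x)\subset\Sigma(\eta/2)$ for $x\notin Z$.

Thus $0\notin\partial\psi(x)$ outside $Z$, and $\psi$ has no local extrema there. Near $Z$,

$$\psi(x)=\sqrt{x_1^2+(x_3-1)_+^2}-\sqrt{x_2^2+(-x_3-1)_+^2}.\tag{8}$$

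This formula shows that $\psi$ vanishes on $Z$ and takes both signs near each point of $Z$. Hence $\psi$ has property (c).

On the $x_3$-axis we have $\psi(x)=b\,\operatorname{sgn}(x_3)(|x_3|-d)_+$, which vanishes only on $Z$. A common limit point of the two sets in (d), written for $\psi$, must therefore belong to $Z$. But by (8), near $Z$ the first set lies in $\{x_3>1\}$ and the second lies in $\{x_3<-1\}$. So $\psi$ has property (d).

**3.** It remains to smooth $\psi$ without changing its sign. Let $\{\chi_i\}_{i\ge1}$ be a locally finite smooth partition of unity on $\{\psi\ne0\}$ with compact supports. Let $\psi_i$ be the convolution of $\psi$ with a nonnegative even mollifier of radius $r_i\le1$. Choose $r_i$ so small that for every $x\in\operatorname{supp}\chi_i$,

$$|\psi_i(x)-\psi(x)|\le|\psi(x)|/2,\qquad|\nabla\chi_i(x)|\,|\psi_i(x)-\psi(x)|\le2^{-i}\eta/4,$$

and the closed convex hull of the gradients of $\psi$ in $B^3(x,r_i)$ lies in $\Sigma(3\eta/4)$. The last requirement can be met by compactness, since $\partial\psi$ is convex-valued and upper semicontinuous.

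Set $\varphi:=\sum\chi_i\psi_i$ on $\{\psi\ne0\}$ and $\varphi:=0$ elsewhere. This function is continuous and has the same sign as $\psi$, so (c) and (d) hold. Where $\varphi\ne0$,

$$\nabla\varphi=\sum\chi_i\nabla\psi_i+\sum(\psi_i-\psi)\nabla\chi_i.$$

The first sum lies in the convex hull corresponding to the largest $r_i$ with $\chi_i(x)>0$, and the second has norm at most $\eta/4$. This gives (b). Finally, $\varphi(x)=ax_3$ for $|x|\ge R+1$, and replacing $\varphi(x)$ by $\varphi((R+1)x)/(R+1)$ yields (a). □

We turn to the inductive step. Put $e(p):=(\varepsilon/3)\min\{1,|p|\}$ for $p\in\mathbb R^2$. Let $g:\mathbb R^3\times\mathbb R^2\to\mathbb R$ be continuous, and let $E\subset\mathbb R$ be closed and at most countable. Call the pair $(g,E)$ *admissible* if both of the following hold:

- none of the functions $g(\cdot,p)$ has a local extremum;
- on the open set $\{g\notin E,\ p\ne0\}$, the function $g$ is $C^1$ and

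$$1-e(p)<|\nabla_xg|<\sqrt2+e(p),\qquad|\nabla_pg|<e(p)|\nabla_xg|.\tag{9}$$

Let $\sigma$ be a continuous mapping from an open subset of $\mathbb R\times\mathbb R^2$ to $\mathbb R^3$. We say that $\sigma$ *respects* $(g,E)$ if

$$\operatorname{sgn}\big(g(\sigma(t,p),p)-c\big)=\operatorname{sgn}(t-c)\quad\text{whenever }c\in E,\ t\ne c.\tag{10}$$

By continuity, (10) then holds for $t=c$ as well.

**Lemma 6.3** *Let $(g,E)$ be admissible, let $t_*\notin E$, and let $\delta>0$. There is an admissible pair $(g',E')$ such that:*

*(a) $E'\supset E\cup\{t_*\}$ and $|g'-g|\le\delta$;*

*(b) $\operatorname{sgn}(g'-c)=\operatorname{sgn}(g-c)$ for all $c\in E\cup\{t_*\}$;*

*(c) no continuous mapping defined near a point $(t_*,p_*)$ with $p_*\ne0$ respects $(g',E')$.*

*Proof* **1.** We describe the insertion of one moving saddle. Let $z_0=(x_0,p_0)$ satisfy $g(z_0)=t_*$ and $p_0\ne0$. Put $a:=|\nabla_xg(z_0)|$. Choose a $2\times3$ matrix $Q$ whose rows, together with $\nabla_xg(z_0)/a$, form an orthonormal basis. Let $\eta>0$ be a small number, to be specified in terms of $z_0$, and take $\varphi$ from Lemma 6.2 for these $a$ and $\eta$.

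The mapping $(x,p)\mapsto(Qx,g(x,p),p)$ takes some open neighborhood $W$ of $z_0$ diffeomorphically onto a product $U\times J\times P$. Here $U$ and $P$ are open discs with $0\notin P$, and $J\ni t_*$ is an open interval disjoint from $E$. We may assume that on $W$,

$$|\nabla g-\nabla g(z_0)|\le\eta,\qquad|e(p)-e(p_0)|\le\eta.$$

We call $W$, together with these data, a *chart*.

A *track* is a triple $(W,D,q)$ consisting of a chart $W$, a rational open disc $D$ with $\overline D\subset P$, and an $\eta$-Lipschitzian affine mapping $q$ with rational coefficients such that $q(\overline D)\subset U$.

Given a track, choose a smooth function $\chi:\mathbb R^2\to[0,1]$ that equals $1$ on $\overline D$ and has compact support in $P\cap q^{-1}(U)$. For $t\in J$ and small $r>0$, put

$$\rho(p):=r\chi(p),\qquad\Xi(x,p):=\big(Qx-q(p),\ (g(x,p)-t)/a\big),$$

and define

$$\tilde g(x,p):=\begin{cases}t+\rho(p)\,\varphi\big(\Xi(x,p)/\rho(p)\big)&\text{if }(x,p)\in W,\ \rho(p)>0,\\ g(x,p)&\text{otherwise.}\end{cases}\tag{11}$$

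By Lemma 6.2(a), $\tilde g$ can differ from $g$ only at points of $W$ where $|\Xi|<\rho$. For small $r$ these points lie in a compact subset of $W$, and at them both $|g-t|$ and $|\tilde g-t|$ are bounded by a constant times $\rho$. Hence $\tilde g$ is continuous. It coincides with $g$ near every point of $W$ where $\rho=0$ and $\Xi\ne0$, so it is $C^1$ on $W\cap\{\tilde g\ne t\}$.

On this set, at the points where $\rho>0$ and $\xi:=\Xi/\rho$ satisfies $|\xi|\le1$, we have

$$\nabla_x\tilde g=(\Xi'_x)^*\nabla\varphi(\xi),\qquad\nabla_p\tilde g=(\Xi'_p)^*\nabla\varphi(\xi)+\big(\varphi(\xi)-\langle\nabla\varphi(\xi),\xi\rangle\big)\nabla\rho.$$

The matrix $\Xi'_x$ is within $\eta/a$ of an orthogonal matrix, and

$$\|\Xi'_p\|\le\eta+\big(|\nabla_pg(z_0)|+\eta\big)/a.$$

The term containing $\nabla\rho$ has norm at most $\eta$ if $r$ is small. Moreover, (9) at $z_0$ gives the strict inequalities

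$$1-e(p_0)<\min\{1,a\},\qquad\max\{\sqrt2,a\}<\sqrt2+e(p_0),\qquad|\nabla_pg(z_0)|/a<e(p_0).$$

By Lemma 6.2(b), we can therefore fix $\eta$, depending only on $g$ and $z_0$, so that for every track, every $t\in J$, and all sufficiently small $r$, the function $\tilde g$ satisfies (9) on $W\cap\{\tilde g\ne t\}$.

Also, $\tilde g(\cdot,p)$ has no local extrema at points of $W$ where $\tilde g=t$. If $\rho(p)=0$, this function is $g(\cdot,p)$. Otherwise, $\Xi(\cdot,p)$ is a local diffeomorphism, and Lemma 6.2(c) applies.

**2.** We now insert saddles along all tracks. Cover $\{g=t_*,\ p\ne0\}$ by countably many charts. List all their tracks in a sequence in which each track occurs infinitely often.

Choose a strictly decreasing sequence $t_i\to t_*$ and pairwise disjoint open intervals $I_i\ni t_i$ with $I_i\subset J\setminus\{t_*\}$, where $J$ is the interval of the $i$th track. Take their lengths to be at most $\delta$ and to tend to zero. Construct $\tilde g_i$ by (11) for the $i$th track, with $t=t_i$ and $r=r_i$. Choose $r_i$ so small that step 1 applies and that, wherever $\tilde g_i\ne g$, both values belong to a fixed compact subinterval of $I_i$.

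Set

$$g':=g+\sum_i(\tilde g_i-g),\qquad E':=E\cup\{t_*,t_1,t_2,\dots\}.$$

The terms of the series have disjoint supports and tend to zero uniformly, so $g'$ is continuous. We have $(g')^{-1}(I_i)=g^{-1}(I_i)$, with $g'=\tilde g_i$ on this set and $g'=g$ outside all these sets. This gives (a) and (b).

Near every point where $g'\ne t_*$, the function $g'$ coincides with $g$ or with one of the $\tilde g_i$. By step 1, it is $C^1$ and satisfies (9) on $\{g'\notin E',\ p\ne0\}$, and $g'(\cdot,p)$ has no local extrema off the level $t_*$. On that level, extrema are excluded by (b). Thus $(g',E')$ is admissible.

**3.** Suppose that $\sigma$ respects $(g',E')$ near $(t_*,p_*)$, where $p_*\ne0$. By (10) and (b), we have $g(\sigma(t_*,p_*),p_*)=t_*$. So $(\sigma(t_*,p_*),p_*)$ belongs to one of our charts $W$. Put $u(t,p):=Q\sigma(t,p)$.

Choose a rational disc $D\ni p_*$ so small that for all $p\in\overline D$ and all $t$ near $t_*$,

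$$(\sigma(t,p),p)\in W,\qquad B^2(u(t_*,p),\ \eta\operatorname{diam}D)\subset U.$$

Apply Lemma 6.1 to $u(t_*,\cdot)$, obtaining $q$ and $\nu$. Since $q$ agrees with $u(t_*,\cdot)$ somewhere in $D$, we have $q(\overline D)\subset U$. Hence $(W,D,q)$ is a track.

Take an index $i$ of this track so large that, for all small $\tau>0$, the mapping

$$v(p):=\big(u_1(t_i+\tau,p),\ u_2(t_i-\tau,p)\big)$$

is within $\nu$ of $u(t_*,\cdot)$ on $D$. Then $v(p_\tau)=q(p_\tau)$ for some $p_\tau\in D$. With $\Xi$ corresponding to the index $i$, put

$$\xi^\pm_\tau:=\Xi\big(\sigma(t_i\pm\tau,p_\tau),\,p_\tau\big)/r_i.$$

The first coordinate of $\xi^+_\tau$ and the second coordinate of $\xi^-_\tau$ are zero.

As $\tau\to0$, the values $g'(\sigma(t_i\pm\tau,p),p)$ tend to $t_i$ uniformly on $\overline D$. For small $\tau$ they lie in $I_i$, and so

$$g'\big(\sigma(t_i\pm\tau,p_\tau),\,p_\tau\big)=t_i+r_i\varphi(\xi^\pm_\tau).$$

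By (10), $\varphi(\xi^+_\tau)>0>\varphi(\xi^-_\tau)$. Along a sequence $\tau\to0$ for which $p_\tau$ converges, $\xi^+_\tau$ and $\xi^-_\tau$ have the same limit. This contradicts Lemma 6.2(d) and proves (c). □

*Proof of Theorem 6.1* **1.** Start from the admissible pair $g_0(x,p):=x_3$, $E_0:=\emptyset$. Enumerate the open intervals with rational endpoints. At stage $j$, choose $t^j\notin E_{j-1}$ in the $j$th interval. Apply Lemma 6.3 to $(g_{j-1},E_{j-1})$ with $t_*=t^j$ and $\delta=2^{-j}$, and call the result $(g_j,E_j)$. The functions $g_j$ converge uniformly to a continuous function $g$. Define

$$f:\mathbb R^5\to\mathbb R^3,\qquad f(x,p):=(g(x,p),p).$$

A continuous right inverse of $f$ on a nonempty open set would have the form $(\sigma(t,p),p)$, with $g(\sigma(t,p),p)=t$. Its domain would contain a point $(t^j,p)$ with $p\ne0$. By Lemma 6.3(b), for $c\in E_j$ the inequality $g_j\le c$ at a point implies $g\le c$ there, and likewise for the opposite inequality. Hence $\sigma$ would respect $(g_j,E_j)$, contrary to Lemma 6.3(c).

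**2.** Fix $R>0$ and put $\epsilon:=(\varepsilon/3)\min\{1,R\}$. We claim that for $|p|,|p'|\le R$,

$$|g(x,p)-g(x',p')|\le(\sqrt2+\epsilon)|x-x'|+2\epsilon|p-p'|,\tag{12}$$

$$\max_{B^3(x,r)}g(\cdot,p)\ge g(x,p)+(1-\epsilon)r,\qquad\min_{B^3(x,r)}g(\cdot,p)\le g(x,p)-(1-\epsilon)r.\tag{13}$$

These inequalities pass to uniform limits, so it suffices to prove them for $g_j$.

For (12), by continuity we may assume that $0\notin[p,p']$. Restrict $g_j$ to the segment joining the two points, parametrized by $[0,1]$. Where its value is outside $E_j$, this restriction is $C^1$, and by (9) its derivative is bounded by the right-hand side of (12). Since $E_j$ is countable, the measure of the range of the restriction has the same bound. This gives (12).

For (13), we may assume $p\ne0$. The function $M(r):=\max_{B^3(x,r)}g_j(\cdot,p)$ is strictly increasing, since $g_j(\cdot,p)$ has no local maxima. Thus $M(r)\notin E_j$ for all but countably many $r$. For such $r$, moving from a maximizer in the direction of the gradient shows that the lower right derivative of $M$ is at least $1-\epsilon$. Therefore

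$$M(r)-M(0)\ge\int_0^rM'\ge(1-\epsilon)r.$$

The minimum is treated in the same way.

**3.** By (12), $f$ is $(\sqrt2+3\epsilon)$-Lipschitzian on $\{|p|\le R\}$. Now let $z=(x,p)$ and $y'=(t',p')$, with $|p|,|p'|\le R$. By (13), the intermediate value theorem, and (12), there is $x'$ such that $g(x',p')=t'$ and

$$(1-\epsilon)|x'-x|\le|t'-g(x,p')|\le|t'-g(x,p)|+2\epsilon|p'-p|.$$

Hence $z':=(x',p')$ satisfies

$$f(z')=y',\qquad|z'-z|\le\frac{1+2\epsilon}{1-\epsilon}\,|y'-f(z)|\le\frac{|y'-f(z)|}{1-3\epsilon}.$$

Letting $R\to\infty$, we see that $f$ is $(\sqrt2+\varepsilon)$-Lipschitzian and $(1-\varepsilon)$-covering. Letting $R\to0$, we get $\operatorname{lip}f(0)\le\sqrt2$ and $\operatorname{sur}f(0)\ge1$.

For general $n$ and $s$, replace $f$ by the mapping $(z,w,w')\mapsto(f(z),w)$, where $w\in\mathbb R^{s-3}$ and $w'\in\mathbb R^{n-s-2}$. This preserves all the estimates and the absence of continuous right inverses. Finally, both inequalities at the origin are equalities, since otherwise Theorem 4.1 would provide a continuous selection. □

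## 7 Conclusions and Open Questions

A condition number below $\sqrt2$ guarantees a continuous calm selection of solutions, whatever the generalized Jacobian may be. For $s\ge3$ and $n\ge s+2$, the bound cannot be increased, nor can the inequality be made nonstrict.

For the other pairs with $n\ge s\ge2$, the best bound lies between $\sqrt2$ and $2$. The upper estimate comes from $z\mapsto z^2/|z|$, with variables added as in the last proof. For $n=s=2$, the global result of [7] holds up to $2$. We do not know the best bound for $s=2<n$, or for $s\ge3$ and $n\in\{s,s+1\}$.

A second question concerns calmness. Proposition 4.1 relies on continuity with respect to the base point. If the base point is fixed, as in (2), we do not know whether the best guaranteed calmness constant must tend to infinity as the condition number increases to $\sqrt2$.
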